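\documentclass[letterpaper, 10pt, conference]{IEEEconf}

\usepackage{amssymb,amsmath,url,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE \bf The Cost of a Lie in the Layered VCG Mechanism:\\
A Projection Proof for LQG Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Ma and Kumar introduced layered Vickrey-Clarke-Groves (VCG) payments to make Linear-Quadratic-Gaussian (LQG) agents with known parameters reveal their private states. We give a short proof of their theorem that truth-telling is dominant for rational agents. As in their argument, dominance is against arbitrary past and current bids of the other agents, with later bids equal to the true disturbances. The proof needs no dynamic programming, Riccati equation or feedback gain. One orthogonality relation shows that the expected cost of a deviation is the expected squared norm of the change that it causes in the trajectory.

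Read literally, the original statement is too strong in two respects. The dominant bid is unique exactly when it can influence the allocation, which excludes the last period and certain degenerate agents. Also, a two-agent example shows that dominance can fail if agents who have lied are expected to bid optimally afterwards.
\end{abstract}

\section{Introduction}
A mechanism uses payments to obtain information that self-interested agents would otherwise distort. In the Vickrey-Clarke-Groves (VCG) mechanism \cite{groves}, each agent is credited with the reported utilities of the others. Its objective then coincides with the planner's, and it has no reason to mislead the planner.

The matter is less simple when private information arrives over time. An Independent System Operator (ISO), for example, must balance generators and loads whose states are continually disturbed by noise that it cannot observe. A false bid now alters all later allocations and payments. For Linear-Quadratic-Gaussian (LQG) agents, Ma and Kumar \cite{mk} split the trajectory into layers, one for each disturbance, and charge a Groves payment for each layer. Their main result \cite[Theorem 3]{mk} says that if the system parameters are known and the agents are rational, then bidding the true disturbance is the unique dominant strategy.

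We prove this result by elementary geometry. Social welfare is minus a squared norm, so the ISO computes each layer by orthogonal projection. The adjustment caused by a lie is therefore orthogonal to the current layer and to all earlier ones. It is also orthogonal in expectation to the later layers, which are linear in noise that has not yet occurred. By Pythagoras' theorem, the liar loses the squared norm of the adjustment. This one calculation covers all times, all histories, and deviations that extend over many periods.

We prove the theorem with two qualifications, and show that it is false without them. First, uniqueness holds if and only if the bid can influence the allocation. Otherwise the agent is indifferent among all bids, and we let it choose the truthful one. Second, rationality at later times is understood as in the proof in \cite{mk}: later bids are taken to be the true disturbances. It cannot be understood as optimal play after a lie, because a liar prefers to correct its report, and another agent can profit by anticipating the correction.

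Section \ref{related} discusses earlier work. Section \ref{det} solves the deterministic problem by projection. Section \ref{stoch} describes the mechanism, proves the theorem, and gives the counterexample. Section \ref{concl} contains closing remarks.

\section{Related Works}\label{related}
The model, the layers and the payments are due to Ma and Kumar \cite{mk}. They outline a backward induction in which a property of the optimal feedback gain makes cross terms cancel, but do not carry out the cancellation. Their journal paper \cite{mk2} reports a complete proof, and also treats budget balance and individual rationality. We have not examined that proof, and our statements about their theorem and method refer to \cite{mk}.

Cavallo, Parkes and Singh \cite{cps} and Athey and Segal \cite{as} pay each agent the reported flow utilities of the others, and show that truth-telling is an equilibrium in general dynamic models. We will see that the layered payments add up to these ``team'' payments, apart from the Groves terms. Bergemann and V\"alim\"aki \cite{bv} develop the related dynamic pivot mechanism. Es\H{o} and Szentes \cite{es07,es17} study mechanisms in which agents report independent shocks. The observation that an agent then uses its next report to undo a lie appears in their work.

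Simon \cite{simon} and Theil \cite{theil} prove certainty equivalence for quadratic objectives, and the last step of our proof is a form of that principle. Treating quadratic control as a minimum-norm problem is also classical \cite{luen}. Our contribution is to combine these ideas into a direct proof for the layered mechanism, with an exact formula for the loss. No result from these works is assumed below.

\section{The Dynamic Deterministic Problem}\label{det}
There are $N\ge2$ agents, and time runs over $t=0,\ldots,T-1$. Agent $i$ has a scalar state $x_i(t)$, a scalar control $u_i(t)$, dynamics coefficients $a_i,b_i$, and one-step utility $q_ix_i^2(t)+r_iu_i^2(t)$, with $q_i\le0$ and $r_i<0$. We collect states and controls in vectors $X(t),U(t)$, and the parameters in diagonal matrices $A,B,Q,R$. Controls must be \emph{balanced}: $1^TU(t)=0$ for all $t$.

A \emph{path} is any sequence $z=(X(t),U(t))_{t=0}^{T-1}$. On paths define the positive semidefinite form
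\begin{equation*}
\langle z,z'\rangle:=-\sum_{t=0}^{T-1}\big[X^T(t)QX'(t)+U^T(t)RU'(t)\big],
\end{equation*}
and put $\|z\|^2:=\langle z,z\rangle$. The social welfare of $z$ is $-\|z\|^2$.

Let $V_s$ be the space of paths with balanced controls that are zero before time $s$, and with
\begin{equation*}
X(0)=0,\qquad X(t+1)=AX(t)+BU(t).
\end{equation*}
These are the adjustments still open to the ISO at time $s$. They vanish before time $s$, and $V_0\supseteq V_1\supseteq\cdots$. A path in $V_s$ is determined by its controls and $R<0$, so the form is positive definite on $V_s$. Hence every path has a unique orthogonal projection onto $V_s$, given by a linear map $\Pi_s$.

Suppose that a single disturbance $\xi\in\mathbb{R}^N$ enters the state at time $s$. Without control it produces the path $f_s(\xi)$, whose state is zero for $t<s$ and $A^{t-s}\xi$ for $t\ge s$. The ISO can turn this into any path in $f_s(\xi)+V_s$. The unique one of least norm, and so of greatest welfare, is
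\begin{equation*}
\ell_s(\xi):=f_s(\xi)-\Pi_sf_s(\xi).
\end{equation*}
It is linear in $\xi$ and orthogonal to $V_s$. Since the spaces are nested,
\begin{equation}\label{orth}
\ell_\tau(\xi)\perp V_t\qquad\text{whenever }\tau\le t.
\end{equation}

With $e_i$ the $i$-th unit vector, let
\begin{equation*}
g_{i,s}:=-\Pi_sf_s(e_i)\in V_s
\end{equation*}
be the ISO's adjustment to a unit disturbance of agent $i$. The following lemma is needed only to decide uniqueness.

\begin{lemma}\label{nonzero}
$g_{i,s}\ne0$ if and only if $s\le T-2$ and $a_ib_iq_i\ne0$.
\end{lemma}
\begin{proof}
We have $g_{i,s}=0$ exactly when $f_s(e_i)\perp V_s$. A path $v=(X,U)\in V_s$ has $X(s)=0$, so
\begin{equation*}
\langle f_s(e_i),v\rangle=-q_i\sum_{t=s+1}^{T-1}a_i^{t-s}x_i(t).
\end{equation*}
This is zero if $s=T-1$ or $a_ib_iq_i=0$. Otherwise take $u_i(s)=1$ and $u_i(s+1)=-a_i$, give a second agent the opposite controls, and set all remaining controls to zero. The only nonzero value of $x_i$ is then $x_i(s+1)=b_i$, and the product is $-a_ib_iq_i\ne0$.
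\end{proof}

\section{The Dynamic Stochastic Problem}\label{stoch}
Now let the states evolve as
\begin{equation*}
X(t+1)=AX(t)+BU(t)+W(t),
\end{equation*}
where $W(-1):=X(0),W(0),W(1),\ldots$ are independent zero-mean Gaussian vectors. The ISO knows $A,B,Q,R$, but does not observe the states.

The mechanism of \cite{mk} is as follows. At time $s$, agent $i$ is asked for $w_i(s-1)$ and bids $\hat x_i(s,s)$. The bids are simultaneous and form a vector $\hat X(s,s)$. The ISO chooses a \emph{layer}
\begin{equation*}
z_s=(\hat X(s,t),U(s,t))_{t=0}^{T-1}\in f_s(\hat X(s,s))+V_s,
\end{equation*}
that is, a balanced noise-free trajectory starting from the bids at time $s$. It maximizes $L_s:=\sum_jL_{j,s}$, where
\begin{align*}
L_{j,s}:=\sum_{t=s}^{T-1}\Big[&q_j\hat x_j^2(s,t)+2q_j\hat x_j(s,t)\sum_{\tau<s}\hat x_j(\tau,t)\\
&+r_ju_j^2(s,t)+2r_ju_j(s,t)\sum_{\tau<s}u_j(\tau,t)\Big]
\end{align*}
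is the change in agent $j$'s utility when $z_s$ is added to the path $z_0+\cdots+z_{s-1}$. In our notation,
\begin{equation}\label{Ls}
L_s=-\|z_s\|^2-2\langle z_0+\cdots+z_{s-1},z_s\rangle.
\end{equation}
Agent $i$ is charged
\begin{equation*}
p_i(s):=h_i(\hat X_{-i}(s,s))-\sum_{j\ne i}L_{j,s},
\end{equation*}
where $h_i$ is an arbitrary function of the others' bids. The sum of all layers, $\sum_sz_s=(\hat X(t),U(t))_t$, gives the controls $U(t)$ that are applied. It also gives the \emph{reported states}, which satisfy $\hat X(0)=\hat X(0,0)$ and
\begin{equation*}
\hat X(t)=A\hat X(t-1)+BU(t-1)+\hat X(t,t).
\end{equation*}
The net utility of agent $i$ is
\begin{equation*}
J_i:=\sum_{t=0}^{T-1}\big[q_ix_i^2(t)+r_iu_i^2(t)-p_i(t)\big].
\end{equation*}

The \emph{history} at time $s$ consists of the states up to time $s$ and the bids before time $s$. A strategy may use the whole history and independent randomization, provided that its bids have finite second moments. We compare strategies by the expected difference of their net utilities, so that no integrability of $h_i$ is needed.

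The \emph{truthful} bid at time $s$ is the one that makes $\hat x_i(s)=x_i(s)$, namely
\begin{equation}\label{truth}
\hat x_i(s,s)=w_i(s-1)+a_i\big[x_i(s-1)-\hat x_i(s-1)\big],
\end{equation}
with the bracket omitted at $s=0$. The bracket is zero if the previous bid was truthful. Thus an agent that is always truthful bids exactly $w_i(s-1)$, as in \cite{mk}.

In \cite{mk}, a rational agent adopts its unique dominant strategy on the assumption that everyone is rational later. The proof there uses this assumption through the induction hypothesis that later bids are the true disturbances. We make this explicit, and add a rule for ties.

\begin{defn}\label{rational}
A bid of agent $i$ at time $s$ is \emph{dominant} if, whatever the states and bids of the others up to and including time $s$, it maximizes agent $i$'s expected net utility under the forecast
\begin{equation}\label{forecast}
\hat X(t,t)=W(t-1)\qquad\text{for all }t>s.
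\end{equation}
An agent is \emph{rational} if it makes a dominant bid whenever there is one, and resolves ties in favor of the truthful bid.
\end{defn}

\begin{theorem}\label{main}
Let $Q\le0$, $R<0$, $A$ and $B$ be known to the ISO.

(a) Fix an agent $i$, any history at time $s$, and any bids of the others at time $s$. Let the others bid their disturbances after time $s$. Compare two runs with the same noise. In the first, agent $i$ is truthful from time $s$ on and obtains $J_i^\circ$. In the second, it follows any strategy and obtains $J_i$. If $d_t$ is its bid at time $t$ in the second run minus that in the first, then
\begin{equation}\label{loss}
\E[J_i^\circ-J_i]=\E\Big\|\sum_{t=s}^{T-1}d_t\,g_{i,t}\Big\|^2.
\end{equation}

(b) The truthful bid is dominant, in the sense of Definition \ref{rational}, at every time $s$ and after every history. It is the unique dominant bid if $s\le T-2$ and $a_ib_iq_i\ne0$. Otherwise all bids are dominant and give the same allocation. In particular, rational agents bid $\hat x_i(s,s)=w_i(s-1)$ for all $0\le s\le T-1$, which confirms the forecast \eqref{forecast}.
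\end{theorem}

\begin{proof}
\emph{The allocation.} For any bids, $z_t=\ell_t(\hat X(t,t))$. Indeed, if this holds for the earlier layers, then they are orthogonal to $V_t$ by \eqref{orth}. The cross term in \eqref{Ls} then does not depend on the ISO's choice, and the ISO minimizes $\|z_t\|^2$. By linearity, the controls of the second run exceed those of the first by the controls of the path
\begin{equation*}
\delta:=\sum_{t\ge s}d_t\,g_{i,t}\in V_s.
\end{equation*}

\emph{The payments.} The sum $\sum_tL_{j,t}$ telescopes to agent $j$'s utility along $\sum_tz_t$. Hence
\begin{equation}\label{net}
J_i=-\|y\|^2-\sum_th_i(\hat X_{-i}(t,t)),
\end{equation}
where $y$ is the path $\sum_tz_t$ with $\hat x_i$ replaced by the true state $x_i$. The states in $y$ are driven by the controls, by $w_i$, and by the others' bids. Of these, only the controls differ between the runs. Marking the first run by $\circ$, we get $y=y^\circ+\delta$, and so
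\begin{equation*}
J_i^\circ-J_i=\|\delta\|^2+2\langle y^\circ,\delta\rangle.
\end{equation*}

\emph{The cross term.} The path $\delta$ vanishes before time $s$, and by truthfulness $y^\circ$ agrees with $\sum_\tau z_\tau^\circ$ from time $s$ on. Therefore
\begin{equation*}
\langle y^\circ,\delta\rangle=\sum_{t\ge s}\sum_{\tau}d_t\langle z_\tau^\circ,g_{i,t}\rangle.
\end{equation*}
A term with $\tau\le t$ is zero by \eqref{orth}. In a term with $\tau>t$, the layer $z_\tau^\circ=\ell_\tau(W(\tau-1))$ has mean zero and is independent of $d_t$, which is fixed before $W(t)$ occurs. Every term thus has mean zero, and \eqref{loss} follows.

For (b), the forecast \eqref{forecast} gives $d_t=0$ for $t>s$. A bid that differs from the truthful one by $d_s$ then changes the allocation by the controls of $d_sg_{i,s}$, and loses $d_s^2\|g_{i,s}\|^2$. Lemma \ref{nonzero} completes the proof.
\end{proof}

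Part (b) shows that the uniqueness asserted in \cite{mk} always fails at time $T-1$. It remains to ask whether the forecast \eqref{forecast} could be replaced by the assumption that every agent, including one that has just lied, bids optimally later.

Truth-telling is still an equilibrium after every history under this reading. If the others follow \eqref{truth} from time $s$ on, their bids after time $s$ are their disturbances, and part (a) applies. Dominance, however, can fail.

\begin{example}\label{counter}
Let $N=2$, $T=3$, $A=B=I$ and $Q=R=-I$. Suppose that agent $i$ bids $x_i(0)+c_i$ at time $0$, where $c_1,c_2$ are constants. At time $2$ the agents are indifferent and bid their disturbances. At time $1$, by Theorem \ref{main}(b), agent $i$'s unique dominant bid is the correction $w_i(0)-c_i$. Let both agents make it.

Every path in $V_0$ has $x_1+x_2=0$, so $f_t(e_1+e_2)\perp V_t$ and $g_{2,t}=-g_{1,t}$. The true path is therefore
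\begin{equation*}
z^\circ+(c_1-c_2)v,\qquad v:=g_{1,0}-g_{1,1},
\end{equation*}
where $z^\circ=\sum_\tau\ell_\tau(W(\tau-1))$ is the path when nobody lies. Direct minimization shows that agent 1's controls are $(-\frac3{10},-\frac1{10},0)$ in $g_{1,0}$ and $(0,-\frac14,0)$ in $g_{1,1}$. This gives $\|v\|^2=\frac9{20}$. Given $X(0)$, the product $\langle z^\circ,v\rangle$ has mean zero, since the first layer is orthogonal to $v$ and the other layers have mean zero.

Agent 2's bids do not depend on $c_1$, and its reported state is correct at times $1$ and $2$. By \eqref{net}, $J_1$ differs from the true social welfare by terms that do not depend on $c_1$. Up to such terms, agent 1's expected net utility is
\begin{equation*}
-\tfrac9{20}(c_1-c_2)^2.
\end{equation*}
Its unique best reply is to copy the other agent's lie, $c_1=c_2$. No bid at time $0$ is best against all bids of agent 2.
\end{example}

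\section{Concluding Remarks}\label{concl}
When the system parameters are known and the others' later bids are their disturbances, the incentive property of the layered mechanism follows from the telescoping of the payments and the orthogonality relation \eqref{orth}. The resulting identity \eqref{loss} shows that every deviation that changes the allocation with positive probability is strictly unprofitable. The Gaussian law was never used: the proof is unchanged for independent zero-mean disturbance vectors with finite second moments. Example \ref{counter} shows that dominance against opponents who lie and then correct themselves would require a different mechanism.

\end{document}
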